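# Optimal Causal Falsification of Digital Twins: Confounding Costs the Entropy of the Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A digital twin can be refuted from observational trajectories without any assumption about how the recorded actions were chosen. Existing procedures for doing so are sound, but leave open how much evidence such data contain and how to extract it. We answer both questions. For a twin with known distribution, we prove a Neyman–Pearson lemma: an explicit backward recursion gives an exactly optimal test under arbitrary sequential confounding, at every horizon and sample size. For a twin that can only be simulated, we give nearly matching finite-sample bounds on the smallest attainable p-value. For stationary data these yield a sharp law. With $n$ trajectories of length $T$ and $m$ simulations per trajectory, the best sound p-value satisfies

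$$\log(1/p)=\big\{(1-h/d)_++o_{\mathbb P}(1)\big\}\;n\,\min\{dT,\log m\},$$

where $d$ is the twin's excess log-loss per step and $h$ is the entropy per step of the recorded actions. One procedure attains this law without knowing the process, the agent or the twin's likelihood. In particular, a single long confounded trajectory refutes the twin at any significance level when $d>h$, and cannot do so when $d<h$. We also give a tuning-free test with the optimal rate at fixed horizons, and determine which Markov twins are exposed whatever the agent does.

## 1 Introduction

### 1.1 Motivation

A digital twin is a simulator that predicts how a process responds to a sequence of actions. The data available for checking it usually come from an agent, such as a clinician, who acted on information that was never recorded. A correct twin may therefore disagree with the data.

Cornish et al. (2023), in work that forms Chapter 4 of Taufiq (2025), showed that such data cannot certify a twin but can falsify it. Their procedure fixes an action sequence, a subgroup and an outcome, and compares the twin with bounds that hold under arbitrary confounding. They leave the automatic choice of these hypotheses as an open problem.

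Behind that problem lies a more basic one: how well could *any* sound procedure do? Without an answer, a failure to reject may reflect either a poor test or a real limit of the data. Long horizons look especially unpromising. A given action sequence soon stops appearing in the data, and the bounds attached to it become vacuous. We show that long trajectories can nevertheless carry overwhelming evidence, and we determine how much.

### 1.2 Contribution

Every test below is valid in finite samples under arbitrary unmeasured confounding.

- **An exactly optimal test** (Theorem 3.1). We construct a least favourable confounder for any twin and any alternative. The optimal statistic is a likelihood ratio clipped once per timestep.
- **The evidence available from simulation** (Theorem 4.1). Up to a logarithmic factor, a trajectory is worth $\max_t \pi_t\min\{\Lambda_t,m\}$. Here $\Lambda_t$ is the likelihood ratio that ignores confounding, and $\pi_t$ is the propensity of the actions taken.
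- **Optimal tests that need no chosen hypotheses** (Theorems 5.2 and 5.3). The first attains the law in the abstract, and comes with a strong converse. The second attains the optimal rate at fixed horizons and detects every falsifiable twin.
- **A threshold against the worst agent** (Theorem 6.1). A wrong Markov twin is exposed under every agent if and only if an explicit spectral radius is at most one.

### 1.3 Related work

Our starting point is the natural bound of Manski (1990), used longitudinally by Zhang and Bareinboim (2019) and Cornish et al. (2023). For one decision, Jung and Kang (2026) bound the divergence between observational and interventional laws by the negative log-propensity. This is the one-step form of the fact that a correct twin has $d\le h$. These works do not study optimal power. Other sequential analyses restrict the memory or strength of the confounder (Kallus and Zhou, 2020; Kausik et al., 2022; Alvarez and Ferrando, 2026). Bortolato (2026) tests whether a simulator matches the observed conditional dynamics, which a correct twin need not do under confounding.

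Clipped likelihood ratios originate with Huber (1965). Huber and Strassen (1973) proved that least favourable pairs exist for two-alternating capacities. Kaido and Zhang (2019) apply this theory to incomplete models with a specified latent distribution, and Vallinayagam et al. (2026) treat subtractive contamination. Here the joint law of the potential outcomes is unspecified, and the constraints are nested in time. On finite spaces, existence of our pair also follows by combining Lemma 2.1, Huber–Strassen and the submodularity of network flows (Megiddo, 1974). We give an explicit construction on general spaces, whose one-sided case resembles the max-plus decomposition of El Karoui and Meziou (2008).

We also borrow from importance-sampled p-values (Harrison, 2012), e-values (Vovk and Wang, 2021), and universal tests based on types or compression (Hoeffding, 1965; Tusnády, 1977; Ryabko and Astola, 2006). The threshold in Section 6 has analogues for branching random walks and flows on trees (Biggins, 1977; Lyons and Pemantle, 1992).

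## 2 Causal formulation

### 2.1 The process, the agent and the twin

At each time $t\le T$ there is a finite action set $\mathcal A_t$ and a standard Borel observation space $\mathcal X_t$. The real-world process consists of potential outcomes $X_t(a_{1:t})$ (Robins, 1986). The agent's actions $A_{1:T}$ are arbitrary random variables on the same probability space. We observe

$$Z_t=(A_t,X_t(A_{1:t})),\qquad t=1,\dots,T.$$

Write $P$ for the law of $Z=Z_{1:T}$. For any measure $M$ on trajectories, $M_t$ denotes its marginal on the first $t$ steps. Logarithms are natural unless indicated.

The twin has its own potential outcomes $\widehat X_t(a_{1:t})$, with conditional laws $q_t(\mathrm dx_t\mid z_{1:t-1},a_t)$. We call such a sequence of kernels a *model*, and represent it by the measures

$$Q_t(B)=\sum_{a_{1:t}}\mathbb P\Big(\big(a_s,\widehat X_s(a_{1:s})\big)_{s\le t}\in B\Big).\tag{1}$$

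Thus $Q_t(B)$ is the expected number of action sequences that lead the twin into $B$. Its total mass is $|\mathcal A_1|\cdots|\mathcal A_t|$.

The twin is *interventionally correct* if $\widehat X_{1:T}(a_{1:T})$ and $X_{1:T}(a_{1:T})$ have the same law for every $a_{1:T}$. We treat a baseline observation as a step with only one available action. This gives the unconditional form of correctness in Cornish et al. (2023).

### 2.2 Compatible observational laws

Let $\mathcal C(Q)$ be the set of observational laws that can arise when the twin $Q$ is correct. Call a measure $M$ on trajectories *admissible for $Q$* if its mass is at most one and $M_t\le Q_t$ for every $t$.

**Lemma 2.1.** *Every $P\in\mathcal C(Q)$ is admissible for $Q$. Conversely, if $M$ is admissible for $Q$, then $M\le P$ for some $P\in\mathcal C(Q)$.*

See Appendix A for a proof. In particular, $\mathcal C(Q)$ is the set of admissible probability measures. The version for sub-probability measures is what gives our impossibility results.

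### 2.3 Sound black-box procedures

In a *run* of the twin, the analyst supplies actions one at a time and sees each output. Different runs use independent random numbers. If the analyst's policy gives the first $t$ actions cumulative probability $\varpi_t(z_{1:t})$, then the first $t$ steps of the run have law $\varpi_tQ_t$.

**Definition 2.2.** Let $n,m\ge1$ be integers. Consider a randomised procedure that receives i.i.d. trajectories $Z^{(1)},\dots,Z^{(n)}$, makes at most $nm$ runs in any adaptive manner, and returns $p\in[0,1]$. We call $p$ *sound* if $\mathbb P(p\le\alpha)\le\alpha$ for all $\alpha$, for every correct twin and every agent.

A sound procedure may be designed for a particular pair $(P,Q)$, but it must remain valid for all others.

## 3 A Neyman–Pearson lemma under arbitrary confounding

### 3.1 The test statistic

We first suppose that $Q$ is known. The alternative $V$ may be an observational law, in which case we put $\mathcal C(V)=\{V\}$. It may also be a second model, in which case the agent is arbitrary under both hypotheses.

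Let $\nu_t(\mathrm dz_t\mid z_{1:t-1})$ be the sum of the one-step kernels of $Q$ and $V$, where a model uses counting measure for the action. Let $u_t$ and $v_t$ be the products of their respective one-step densities up to time $t$, with $u_0=v_0=1$. For a function $f$ of the full trajectory, write

$$\mathsf I_tf(z_{1:t})=\int f\;\mathrm d\nu_{t+1}\cdots\mathrm d\nu_T.$$

Start from

$$f_T=u_T\mathbb 1(v_T>0),\qquad g_T=v_T\mathbb 1(u_T>0),\qquad \ell_T=v_T/u_T,$$

with $0/0=0$. For $t=T-1,\dots,0$, set

$$\begin{aligned}
g_t&=\min\{g_{t+1},\,c^{\rm up}_tf_{t+1}\},\\
f_t&=\min\{f_{t+1},\,g_t/c^{\rm lo}_t\},\\
\ell_t&=\max\{c_t^{\rm lo},\,\min\{\ell_{t+1},c_t^{\rm up}\}\}.
\end{aligned}\tag{2}$$

Here $c^{\rm up}_t(z_{1:t})\in(0,\infty]$ is the largest value for which $\mathsf I_tg_t\le v_t$. Then $c^{\rm lo}_t(z_{1:t})\in[0,\infty)$ is the smallest value for which $\mathsf I_tf_t\le u_t$. The values $c_t^{\rm up}=\infty$ and $c_t^{\rm lo}=0$ mean that $g_{t+1}$ and $f_{t+1}$, respectively, are left unchanged. Our statistic is $\ell=\ell_0$.

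### 3.2 Statement of result

**Theorem 3.1.** *There are $P^0\in\mathcal C(Q)$ and $P^1\in\mathcal C(V)$ such that $\ell$ is a likelihood ratio of $P^1$ to $P^0$ and, for all $c\in[0,\infty)$,*

$$\max_{P\in\mathcal C(Q)}P(\ell>c)=P^0(\ell>c),\qquad \max_{P\in\mathcal C(V)}P(\ell\le c)=P^1(\ell\le c).\tag{3}$$

*For every $n$ and $\alpha$, consider the level-$\alpha$ Neyman–Pearson test of $(P^0)^{\otimes n}$ against $(P^1)^{\otimes n}$, which thresholds $\prod_i\ell(Z^{(i)})$ and randomises at equality. It has level $\alpha$ throughout $\mathcal C(Q)$. Among all such tests, it maximises the smallest power over $\mathcal C(V)$.*

See Appendix B for a proof.

**Intuition.** A confounder hides a discrepancy by steering units towards actions under which they will look unusual. Each history limits how much probability can be steered through it, and (2) applies these limits from the last step to the first. The same confounder is least favourable for every $n$ and $\alpha$.

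## 4 The evidence available from a black-box twin

### 4.1 Statement of result

Fix an observational law $P$ and a twin $Q$. Let $\bar Q$ be the *naive model*, whose kernels are the observed conditionals $P(\mathrm dx_t\mid z_{1:t-1},a_t)$. Define

$$\pi_t=\prod_{s\le t}P(a_s\mid z_{1:s-1}),\qquad \Lambda_t=\frac{\mathrm d\bar Q_t}{\mathrm dQ_t},$$

so that $P_t=\pi_t\bar Q_t$. We take $\Lambda_t\in[0,\infty]$ to be the ratio of the products of one-step densities, as in Section 3.1, and put $\pi_0=\Lambda_0=1$. Set

$$W=\max_{0\le t\le T}\ \pi_t\min\{\Lambda_t,m\}\in[1,m],$$

and let $W_i$ be its value on $Z^{(i)}$.

**Theorem 4.1.** *Let $P,Q,T,n,m$ be arbitrary, and compute probabilities with data from $P$ and runs from $Q$.*

*(i) Every sound p-value satisfies, for all $\alpha,K>0$,*

$$\mathbb P(p\le\alpha)\le\mathbb P\Big(\prod_{i=1}^n2eW_i>K\Big)+K\alpha .$$

*(ii) There is a sound p-value with*

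$$\mathbb E\big[p\mid Z^{(1)},\dots,Z^{(n)}\big]\le\prod_{i=1}^n\frac{4(2+\log_2W_i)^2}{W_i}.$$

See Appendix C for a proof.

**Intuition.** The best p-value is about $1/\prod_iW_i$, with constants that do not depend on the horizon or the spaces. The naive likelihood ratio is first capped at $m$, because the twin might behave differently on a fraction $1/m$ of its runs. It is then multiplied by the propensity, because the agent might have selected exactly those units on which the twin behaves unusually.

### 4.2 Comparison with tests based on causal bounds

Let $T$ be even, let the actions be fair coin tosses, and let the real observations be independent $\mathcal N(0,1)$ variables. Suppose the twin outputs independent $\mathcal N(0,1)$ variables up to time $T/2$, and $\mathcal N(2,1)$ variables afterwards. Then $\pi_T=2^{-T}$ and $\log\Lambda_T\sim\mathcal N(T,2T)$. Since $\log2<1$, one real trajectory refutes the twin with probability tending to one, given its densities or $m\ge e^T$ runs.

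The exact test of Cornish et al. (2023) behaves differently. Suppose it retains $n'$ trajectories for a hypothesis about $a_{1:t}$, of which $k$ follow $a_{1:t}$. Its Hoeffding bound is nontrivial only if

$$k/n'>\sqrt{\log(2/\alpha)/(2n')}.$$

For $\alpha\le1/4$ this forces $k\ge2$. All hypotheses with $t\le T/2$ are true here. With family-wise level $\alpha$, its power is therefore at most $\alpha+n^22^{-T/2}$, whichever hypotheses and however many runs are used. It needs exponentially many real trajectories where one suffices.

## 5 Falsification methodology

The tests above are designed for a known alternative. We now attain the optimal rates without knowing $P$ or $Q$. On each observation space, fix nested finite partitions $\Pi_1,\Pi_2,\dots$ that generate its $\sigma$-field. The *level-$k$ letter* of $(a,x)$ consists of $a$ and the cell of $\Pi_k$ containing $x$.

### 5.1 The imitation test

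Suppose the spaces $\mathcal A$ and $\mathcal X$ do not depend on time. For $k=k(t)\le t$, define the *summary* $\theta_t(z_{1:t})$ to consist of the first $k-1$ level-$k$ letters and the counts of all words of $k$ consecutive letters. We identify a summary with the set of histories that have it.

Let $J_t$ be the number of possible summaries. For fixed $k$ this is polynomial in $t$, so we may choose $k(t)\to\infty$ slowly enough that $\log J_t=o(t)$.

A summary $\theta$ defines an *imitation policy*. This policy replays the first $k-1$ actions. Afterwards, if the last $k-1$ letters form the word $w$, it plays $a$ with the empirical frequency $\#(w,a)/\#(w)$ recorded in $\theta$, where $\#(w)=\sum_a\#(w,a)$. It plays uniformly if $\#(w)=0$. On every history with summary $\theta$, its cumulative probability is

$$\widehat\pi(\theta)=\prod_{w,a}\Big(\frac{\#(w,a)}{\#(w)}\Big)^{\#(w,a)}>0 .$$

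For each observed trajectory, the test proceeds as follows.

1. For each $t\le T$, compute $\theta_t$ and make $m_t=\lfloor m/(t(t+1))\rfloor$ runs of length $t$ under its imitation policy.
2. Count the number $S_t$ of these runs whose summary equals $\theta_t$.
3. Compute

$$\mathcal E=\frac12+\frac12\sum_{t=1}^T\frac{\widehat\pi(\theta_t)}{t(t+1)J_t}\cdot\frac{m_t+1}{S_t+1}.\tag{4}$$

It then returns $p^{\rm imit}=\min\{1,1/\prod_i\mathcal E_i\}$.

### 5.2 Optimality over long horizons

The following assumption is used only to analyse power.

**Assumption 5.1.** The observed process $(Z_t)_{t\ge1}$ is stationary and ergodic. For some $1\le C<\infty$, the twin satisfies $Q_{s+t}\le C\,Q_s\otimes Q_t$ for all $s,t\ge1$.

The second condition holds for a time-homogeneous simulator if the law of its internal state, given its past inputs and outputs, is always at most $C$ times its initial law. This includes every such simulator with finitely many internal states and a fully supported initial law. Its outputs may be continuous.

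Define

$$h=\lim_{t\to\infty}H(A_t\mid Z_{1:t-1}),\qquad d=\lim_{t\to\infty}\frac1t\,\mathbb E\log\Lambda_t ,$$

where $H$ is Shannon entropy. Both limits exist (Appendix D). Thus $h$ measures how unpredictable the actions are from the recorded past, and $d$ is the twin's excess log-loss per step on the data.

**Theorem 5.2.** *The p-value $p^{\rm imit}$ is always sound. Suppose Assumption 5.1 holds and $0<d<\infty$, and put*

$$N=\min\{dT,\log m\},\qquad \kappa=(1-h/d)_+.$$

*Let $T,m\to\infty$ at any relative rate, with $n\ge1$ fixed or varying arbitrarily. Then:*

*(i) $\log(1/p^{\rm imit})/(nN)\to\kappa$ in probability.*

*(ii) For all sound p-values and every $\varepsilon>0$, we have $\mathbb P\big(\log(1/p)\ge(\kappa+\varepsilon)nN\big)\to0$.*

*(iii) If $d<h$ and $n$ is fixed, then $\mathbb P(p\le\alpha)\to0$ as $\alpha\to0$, uniformly over $T$, $m$ and sound p-values.*

See Appendix D for a proof.

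**Intuition.** In a trial with known randomisation, ranking $\Lambda_T$ among $m$ simulated values gives about $N$ nats of evidence per trajectory. Under arbitrary confounding, exactly the fraction $\kappa$ of this survives. For example, a binary treatment that changes on 2% of steps has $h<0.1$. A Gaussian output biased by one standard deviation has $d=0.5$. More than 80% of the log-evidence then survives any confounder.

When $d>h$, the theorem also gives the cost of rejecting at a small level $\alpha$ from one trajectory. To first order in the exponents, it is necessary and sufficient that

$$T\ge\frac{\log(1/\alpha)}{d-h}\qquad\text{and}\qquad m\ge\alpha^{-d/(d-h)}.$$

### 5.3 Optimality over a fixed horizon

Even when $d<h$, many trajectories may reveal a violation that is rare or occurs early. We now fix $T$ and drop Assumption 5.1. Let

$$I=\inf_{P'\in\mathcal C(Q)}\mathrm{KL}(P\,\|\,P').$$

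Discretise at level $k$. Let $B$ be the number of discretised trajectories, and let $\widehat P$ be the empirical law of the discretised data. Make $m_0=\lfloor nm/\prod_t|\mathcal A_t|\rfloor$ runs for each action sequence. For a discretised history $y$ of length $t$, let $\widehat Q_t(y)$ be its frequency among the runs for one fixed extension of its actions. With $\eta=m^{-1/4}$, define

$$\widehat I=\min\big\{\mathrm{KL}(\widehat P\,\|\,P'):\ P'_t(y)\le\widehat Q_t(y)+\eta\ \text{ for all }t,y\big\},$$

where $P'$ ranges over probability vectors and $\min\emptyset=\infty$. This is a convex program. Return

$$p^{\rm KL}=\min\big\{1,\ (n+1)^Be^{-n\widehat I}+TBe^{-2m_0\eta^2}\big\},$$

or $1$ if $m_0=0$.

**Theorem 5.3.** *The p-value $p^{\rm KL}$ is sound. Let $n,m\to\infty$, and let $k\to\infty$ so slowly that $B=O(\sqrt n)$ and $B\eta\to0$. For every $P$ and $Q$,*

$$n^{-1}\log(1/p^{\rm KL})\to I\quad\text{in probability}.$$

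*If $I<\infty$, every sound p-value satisfies $\mathbb P(p\le e^{-n(I+\varepsilon)})\to0$ for all $\varepsilon>0$. Moreover $I=\mathbb E_P\log\ell$, with $\ell$ computed for $V=P$, and $I>0$ if and only if $P\notin\mathcal C(Q)$.*

See Appendix E for a proof. Thus one black-box test matches the rate of the oracle test of Section 3 against every observational law.

## 6 Twins that are exposed under every agent

We finally ask when a wrong twin is refuted however the agent behaves. Let $\mathcal X$ be finite and $|\mathcal A|\ge2$. Suppose the twin $Q$ and the real process $R$ are Markov models, started at the same $x_0$, with strictly positive kernels $q$ and $r$. For $s\in[0,1]$, define the matrix

$$G_s(x,y)=\sum_{a\in\mathcal A}q(y\mid x,a)^s\,r(y\mid x,a)^{1-s}.$$

Let $\rho$ be the minimum over $s$ of its spectral radius. For tests $\phi$ based on one trajectory, let

$$\mathrm{err}_T=\inf_\phi\Big\{\sup_{P\in\mathcal C(Q)}\mathbb E_P\phi+\sup_{P\in\mathcal C(R)}\mathbb E_P(1-\phi)\Big\}.$$

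The agents here need not be Markov or stationary.

**Theorem 6.1.** *We have $\mathrm{err}_T\to0$ if and only if $\rho\le1$. In all cases, $T^{-1}\log\mathrm{err}_T\to\min\{0,\log\rho\}$.*

*When $\rho<1$, knowledge of $r$ is unnecessary. Let $\theta$ be the observed transition counts and $J=(T+1)^{|\mathcal A||\mathcal X|^2}$. The test that rejects when $Q_T(\theta)\le\alpha/J$ has level $\alpha$, and its type II error is $O(J\rho^T/\alpha)$ uniformly over agents.*

See Appendix F for a proof.

**Intuition.** The agent has $\log|\mathcal A|$ nats of freedom per step, and the Chernoff information between the two models must use this up. For example, take two actions and independent Bernoulli observations with means $\beta<1/2$ and $1-\beta$. Then $\rho=4\sqrt{\beta(1-\beta)}$, so the twin is always exposed exactly when $\beta\le(2-\sqrt3)/4$.

The theorem also gives a limited form of certification. Passing the test is evidence against every Markov process with $\rho<1$, and no test based on one trajectory can do the same, with vanishing error, when $\rho>1$.

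## 7 Discussion

Under arbitrary confounding, a correct twin may miss the data by as much as it costs to describe the actions. Our results show that any larger discrepancy can be turned into evidence, and that no sound procedure can do better. The relevant cost is the entropy of the actions given the recorded past, so predictable agents provide the most useful data.

**Limitations.** We test exact correctness. A discrepancy found late in a trajectory may concern histories that are rare under intervention, so a small p-value need not imply a large planning error. The actions must be discrete. The black-box results count a fresh baseline draw as part of each run. Theorems 5.2 and 5.3 give first-order optimality, and we have not evaluated the finite-sample overhead of their tests empirically.

**Future work.** A twin that can be conditioned on an observed history falls outside Definition 2.2 and may avoid the cap at $\log m$. It would also be useful to know what replaces $h$ when the strength of confounding is bounded.

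## Appendix

### A Proof of Lemma 2.1

Suppose the twin is correct. The event $\{Z_{1:t}\in B\}$ is contained in the union over $a_{1:t}$ of the events $\{(a_s,X_s(a_{1:s}))_{s\le t}\in B\}$. Hence $P_t(B)\le Q_t(B)$.

Conversely, let $M$ be admissible. With probability equal to its mass, draw a trajectory from the normalised $M$ and call it the *spine*. Otherwise there is no spine. Let $A_{1:T}$ be the actions of the spine, or a fixed sequence if there is none.

Let $r_t$ be a conditional law of $x_t$ given $(z_{1:t-1},a_t)$ under the finite nonnegative measure $Q_t-M_t$. We define the potential outcomes by induction on $t$. Fix $a=a_{1:t}$, and let $F$ be the event that the spine exists and begins with these actions. On $F$, let $X_t(a)$ be the $t$-th observation of the spine. Off $F$, draw it from $r_t$ given $a$ and $X_{1:t-1}(a_{1:t-1})$, using fresh randomness.

Write $Q_t^a$ and $M_t^a$ for the sections at $a$. We claim that $X_{1:t}(a)$ has law $Q^a_t$. Its law restricted to $F$ is $M^a_t$. By induction, the law of $X_{1:t-1}(a_{1:t-1})$ restricted to $F^c$ is therefore the corresponding marginal of $Q_t^a-M_t^a$. By the choice of $r_t$, the law of $X_{1:t}(a)$ restricted to $F^c$ is $Q_t^a-M_t^a$. Adding the two parts proves the claim.

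So the twin is correct for this process. The observed trajectory equals the spine whenever there is one, and hence its law dominates $M$. ∎

### B Proof of Theorem 3.1

**The recursion is well defined.** We show by backward induction that $f_t$ and $g_t$ are both positive exactly on $\{u_Tv_T>0\}$, and that $\ell_t=g_t/f_t$ there. This holds at $T$.

If $\mathsf I_tg_{t+1}\le v_t$, then $c_t^{\rm up}=\infty$. Otherwise $v_t>0$, because $v_t=0$ forces $g_{t+1}=0$ on all continuations. The map $c\mapsto\mathsf I_t\min\{g_{t+1},cf_{t+1}\}$ increases continuously from $0$ to $\mathsf I_tg_{t+1}$, so $c_t^{\rm up}\in(0,\infty)$. The same reasoning applies to $c_t^{\rm lo}$. The thresholds are measurable by monotonicity, and (2) preserves the induction hypothesis. We also obtain

$$c_t^{\rm up}<\infty\ \Rightarrow\ \mathsf I_tg_t=v_t,\qquad\quad c_t^{\rm lo}>0\ \Rightarrow\ \mathsf I_tf_t=u_t.\tag{5}$$

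**Stochastic ordering.** Let $\nu=\nu_1\cdots\nu_T$. Take a law in $\mathcal C(Q)$ with $\nu$-density $\varphi$, and one in $\mathcal C(V)$ with density $\psi$. By Lemma 2.1, $\mathsf I_t\varphi\le u_t$ and $\mathsf I_t\psi\le v_t$ almost everywhere. Fix $c\in[0,\infty)$. We claim that, almost everywhere,

$$\begin{aligned}
\mathsf I_t[\varphi\mathbb 1(\ell_t>c)]&\le\mathsf I_t[f_t\mathbb 1(\ell_t>c)],\\
\mathsf I_t[\psi\mathbb 1(\ell_t\le c)]&\le\mathsf I_t[g_t\mathbb 1(\ell_t\le c)].
\end{aligned}\tag{6}$$

At time $T$ this holds because $f_T=u_T$ on $\{\ell_T>c\}$ and $g_T=v_T$ on $\{\ell_T\le c\}$. Suppose it holds at $t+1$, and fix $z_{1:t}$. There are three cases.

- If $c<c_t^{\rm lo}$, then $\ell_t>c$ on every continuation. The second inequality is trivial, and the first follows from (5).
- If $c\ge\max\{c_t^{\rm lo},c_t^{\rm up}\}$, then $\ell_t\le c$ on every continuation. The first inequality is trivial, and the second follows from (5).
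- If $c_t^{\rm lo}\le c<c_t^{\rm up}$, then $\{\ell_t>c\}=\{\ell_{t+1}>c\}$. On this set $f_t=f_{t+1}$, and on its complement $g_t=g_{t+1}$. Integrating the induction hypothesis against $\nu_{t+1}$ gives both inequalities.

**The least favourable pair.** For $0\le t\le T$ we have $\mathsf I_tf_0\le\mathsf I_tf_t\le u_t$. So $f_0\nu$ is admissible, and Lemma 2.1 gives $P^0\in\mathcal C(Q)$ with $P^0\ge f_0\nu$. Likewise there is $P^1\in\mathcal C(V)$ with $P^1\ge g_0\nu$; if $V$ is a law, take $P^1=V$. Now (6) at $t=0$ gives (3).

Apply (6) to $P^0$ itself with $c=0$. This shows that $P^0-f_0\nu$ is concentrated on $\{\ell=0\}$. Applying it to $P^1$ and letting $c\to\infty$ shows that $P^1-g_0\nu$ is concentrated on $\{\ell=\infty\}$. Since $\ell=g_0/f_0$ on the common support of $f_0$ and $g_0$, it is a likelihood ratio of $P^1$ to $P^0$.

**Optimality.** By (3), $\ell<\infty$ almost surely under every null law, and $\ell>0$ almost surely under every alternative. So the product statistic is well defined. The rejection probability is nondecreasing in each $\ell(Z^{(i)})$. By independence and (3), the size is largest at $P^0$ and the power is smallest at $P^1$. By the classical Neyman–Pearson lemma, no test with level $\alpha$ at $P^0$ has more power at $P^1$. ∎

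### C Proof of Theorem 4.1

**(i)** Consider a twin $Q'$ that tosses a hidden coin at the start of each run. It follows $\bar Q$ with probability $1/(m+1)$, and follows $Q$ otherwise. Let $M=P/(2W)$, which has mass at most $1/2$. Since $W\ge\pi_t\min\{\Lambda_t,m\}$, and since $\pi_t$ and $\Lambda_t$ are positive $P$-almost surely,

$$M_t\le\frac{1}{2\pi_t}\Big(\frac1{\Lambda_t}+\frac1m\Big)P_t\le\frac{Q_t}2+\frac{\bar Q_t}{2m}\le\frac{mQ_t+\bar Q_t}{m+1}=Q'_t .$$

By Lemma 2.1 there is $P'\in\mathcal C(Q')$ with $P'\ge M$.

Given the data, let $\phi$ and $\phi'$ be the probabilities that $p\le\alpha$ when the twin is $Q$ and $Q'$ respectively. All $nm$ coins select $Q$ with probability $(m/(m+1))^{nm}\ge e^{-n}$. Hence $\phi'\ge e^{-n}\phi$, however the runs are chosen. Soundness at $(P',Q')$ gives

$$\alpha\ge\mathbb E_{P'}\phi'\ge\mathbb E_P\Big[\frac{\phi}{\prod_i2eW_i}\Big]\ge\frac1K\,\mathbb P\Big(p\le\alpha,\ \prod_i2eW_i\le K\Big),$$

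which proves (i).

**(ii)** Regard $\pi_t$ and $\Lambda_t$ as fixed functions of a trajectory. For $j\ge1$, let $\tau_j$ be the first $t$ with $\pi_t\min\{\Lambda_t,m\}\ge2^j$, or $\infty$ if there is none. For each observed trajectory $Z$, make $m$ fresh runs under the policy $P(a_t\mid z_{1:t-1})$. On run $k$, compute

$$Y_{jk}=\frac{\mathbb 1(\tau_j\le T)}{m\,\pi_{\tau_j}}\in[0,2^{-j}].$$

Put $Y_j=\sum_kY_{jk}$, and define

$$\mathcal E^{(0)}=1,\qquad\mathcal E^{(j)}=\frac{\mathbb 1(\tau_j(Z)\le T)}{Y_j+2^{-j}},\qquad\mathcal E=\sum_{j\ge0}\frac{\mathcal E^{(j)}}{(j+1)(j+2)} .$$

Suppose the actual twin is any $Q'$, and the data have law $P'\in\mathcal C(Q')$. Then

$$\mathbb EY_j=\sum_tQ'_t(\tau_j=t)\ge P'(\tau_j\le T).$$

The runs are independent of each other and of $Z$. Therefore

$$\mathbb E\mathcal E^{(j)}\le\sum_k\mathbb EY_{jk}\;\mathbb E\frac1{Y_j-Y_{jk}+2^{-j}}=\mathbb E\sum_k\frac{Y_{jk}}{Y_j-Y_{jk}+2^{-j}}\le1,$$

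because each denominator is at least $Y_j$. So $\mathbb E\mathcal E\le1$. By independence and Markov's inequality, $p=\min\{1,1/\prod_i\mathcal E_i\}$ is sound.

Now suppose the pair is $(P,Q)$. On $\{\tau_j=t\}$ we have $\pi_t\Lambda_t\ge2^j$, so $Q_t(\tau_j=t)\le2^{-j}P(\tau_j=t)$. Hence $\mathbb EY_j\le2^{-j}$. For $j=\lfloor\log_2W\rfloor$ this gives $\mathbb E[1/\mathcal E^{(j)}\mid Z]\le2^{1-j}\le4/W$. Thus $\mathbb E[1/\mathcal E\mid Z]\le4(2+\log_2W)^2/W$. Multiplying over the trajectories proves (ii). ∎

### D Proof of Theorem 5.2

We use the following published results for a stationary ergodic process with shift $\sigma$.

- **Barron (1985).** If $\lambda$ is a probability measure on a standard Borel space and $P_t\ll\lambda^{\otimes t}$ for all $t$, then $t^{-1}\log(\mathrm dP_t/\mathrm d\lambda^{\otimes t})\to\lim_tt^{-1}\mathrm{KL}(P_t\|\lambda^{\otimes t})$ almost surely.
- **Kingman (1968).** If integrable variables satisfy $F_{s+t}\le F_s+F_t\circ\sigma^s$, then $F_t/t\to\lim_t\mathbb EF_t/t$ almost surely.
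- **Breiman (1957).** If $F_s\to F$ almost surely and $\mathbb E\sup_s|F_s|<\infty$, then $t^{-1}\sum_{s\le t}F_s\circ\sigma^s\to\mathbb EF$ almost surely.
- **Chung (1961).** For a finite-valued $A$ and increasing $\sigma$-fields $\mathcal F_s$, the conditional information $-\log\mathbb P(A=a\mid\mathcal F_s)$, evaluated at $a=A$, has an integrable supremum over $s$.

We also use the standard fact that relative entropy is the increasing limit of its values on nested generating partitions. This remains true when the second argument is a finite measure.

#### D.1 Ergodic limits

Put $L_t=\pi_t\Lambda_t$ and $D_t=\mathbb E\log L_t=\mathrm{KL}(P_t\|Q_t)$.

**Lemma D.1.** *Under Assumption 5.1, the limits $h$ and $d$ exist and $D_t/t\to d-h$. If $d<\infty$, then $t^{-1}\log\pi_t\to-h$ almost surely, and $t^{-1}\log\Lambda_t\to d$ almost surely and in $L^1$.*

*Proof.* By stationarity, $H(A_t\mid Z_{1:t-1})$ decreases to a limit $h$. Extend the process to negative times, and let $F_s$ be the conditional information of $A_0$ given the preceding $s-1$ steps. Martingale convergence and the results of Chung and Breiman give $-t^{-1}\log\pi_t\to h$ almost surely.

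Assumption 5.1 and the nonnegativity of mutual information give

$$D_{s+t}\ge\mathrm{KL}(P_{s+t}\|Q_s\otimes Q_t)-\log C\ge D_s+D_t-\log C .$$

By Fekete's lemma, $D_t/t$ converges to $\sup_t(D_t-\log C)/t$. Hence $d$ exists, and this limit is $d-h$.

Suppose $d<\infty$. Then every $D_t$ is finite, so $P_t\ll Q_t$. Let $\lambda=Q_1/|\mathcal A|$. By Assumption 5.1, the density $\gamma_t=\mathrm dQ_t/\mathrm d\lambda^{\otimes t}$ exists and is at most $(C|\mathcal A|)^t$. Also

$$\mathbb E\log\gamma_t=\mathrm{KL}(P_t\|\lambda^{\otimes t})-D_t\ge-D_t.$$

So $\mathbb E\log\gamma_t$ and $\mathrm{KL}(P_t\|\lambda^{\otimes t})$ are both $O(t)$. Apply Kingman's theorem to the subadditive sequence $\log(C\gamma_t)$, and Barron's theorem to $L_t\gamma_t=\mathrm dP_t/\mathrm d\lambda^{\otimes t}$. Subtracting gives $t^{-1}\log L_t\to d-h$, and hence $t^{-1}\log\Lambda_t\to d$, almost surely.

Finally, $\mathbb E(\log\Lambda_t)_-\le\mathbb E[1/\Lambda_t]\le1$. Since the means converge, Scheffé's lemma gives convergence in $L^1$. ∎

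#### D.2 The converse: parts (ii) and (iii)

Let $t=\lceil N/d\rceil\le T$. If $t<T$, then $m\le e^{dt}$. Since $\pi_s$ is nonincreasing, in all cases

$$0\le\log W\le U_t:=\max\Big\{\max_{0\le s\le t}\log L_s,\ \ dt+\log\pi_t\Big\}.$$

By Lemma D.1, $U_t/t\to(d-h)_+$ almost surely. Moreover

$$U_t\le dt+|\log\Lambda_t|+\log\sum_{s=0}^t\frac{\Lambda_s}{\Lambda_t}.$$

Successive conditioning gives $\mathbb E[\Lambda_s/\Lambda_t]\le1$. So the last term is nonnegative and has mean at most $\log(t+1)$. It follows that $U_t/t$ is uniformly integrable and converges in $L^1$.

An average of $n$ copies of $U_t/N$ therefore tends to $\kappa$ in $L^1$, uniformly in $n$. Part (ii) follows from Theorem 4.1(i) with $K=e^{(\kappa+\varepsilon/2)nN}$ and $\alpha=e^{-(\kappa+\varepsilon)nN}$.

If $d<h$, then $W\le\sup_{s\ge0}L_s<\infty$ almost surely, and this bound does not depend on $T$ or $m$. Theorem 4.1(i) with $K=\alpha^{-1/2}$ gives (iii).

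#### D.3 Soundness

Given $\theta_t=\theta$, the count $S_t$ is binomial with success probability $\widehat\pi(\theta)Q_t(\theta)$. For $S\sim\mathrm{Bin}(k,\beta)$ with $\beta>0$,

$$\mathbb E\frac{k+1}{S+1}=\frac{1-(1-\beta)^{k+1}}\beta\le\frac1\beta .$$

If the twin is correct, Lemma 2.1 therefore gives

$$\mathbb E\Big[\widehat\pi(\theta_t)\frac{m_t+1}{S_t+1}\Big]\le\sum_{\theta:\,P_t(\theta)>0}\frac{P_t(\theta)}{Q_t(\theta)}\le J_t .$$

So $\mathbb E\mathcal E\le1$ in (4). Independence and Markov's inequality show that $p^{\rm imit}$ is sound.

#### D.4 Power: part (i)

**Lemma D.2.** *Under the assumptions of Theorem 5.2, almost surely,*

$$\liminf_t\frac1t\log\widehat\pi(\theta_t)\ge-h,\qquad\limsup_t\frac1t\log Q_t(\theta_t)\le-(d-h).$$

*Proof.* Fix $\varepsilon>0$. Choose $b$ such that

$$H(A_b\mid Z_{1:b-1})<h+\varepsilon,\qquad (D_b-\log C)/b>d-h-\varepsilon .$$

Choose a level $j$ at which both inequalities still hold for the discretised variables. This is possible by martingale convergence and the partition formula for relative entropy. Take $t\ge2b$ so large that $k(t)\ge\max\{b,j\}$.

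Consider the policy that uses the true conditional law of an action given the previous $b-1$ level-$j$ letters. It depends only on the previous $k-1$ level-$k$ letters. Empirical frequencies maximise the likelihood among such policies. So $\widehat\pi(\theta_t)$ is at least the likelihood of $A_{k:t}$ under this policy, and hence at least that of $A_{b:t}$. The ergodic theorem gives $\liminf_t t^{-1}\log\widehat\pi(\theta_t)\ge-h-\varepsilon$.

For a word $w$ of $b$ level-$j$ letters, put $\chi(w)=P_b(w)/(CQ_b(w))$, with $\chi(w)=0$ if $P_b(w)=0$. Let $w_i$ be the word at positions $i+1,\dots,i+b$, and set

$$\Phi_t=\prod_{i=0}^{t-b}\chi(w_i)^{1/b}.$$

Fix a residue of $i$ modulo $b$. The corresponding words occupy some number $l$ of disjoint blocks, and leave fewer than $b$ steps at each end. Splitting $Q_t$ into these pieces costs a factor of at most $C^{l+1}$. Each block integrates $\chi$ to $1/C$, and each end piece has mass at most $|\mathcal A|^b$. So the product of $\chi(w_i)$ over this residue class has $Q_t$-integral at most $C|\mathcal A|^{2b}$. Hölder's inequality over the $b$ residues gives

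$$\int\Phi_t\,\mathrm dQ_t\le C|\mathcal A|^{2b}.$$

A summary determines the counts of the words $w_i$. Indeed, each such word is either the coarsened suffix of a counted word or lies within the first $k-1$ letters. So $\Phi_t$ is constant on each summary, and

$$Q_t(\theta_t)\le C|\mathcal A|^{2b}/\Phi_t(Z_{1:t}).$$

By the ergodic theorem, $t^{-1}\log\Phi_t(Z_{1:t})\to b^{-1}\mathbb E\log\chi(w_0)>d-h-\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎

Now take $t=\lfloor N/d\rfloor\le T$, so that $m_t+1\ge e^{dt}/(t(t+1))$. By Lemma D.2, almost surely,

$$\mathbb E\Big[\frac{S_t+1}{(m_t+1)\widehat\pi(\theta_t)}\ \Big|\ Z\Big]\le Q_t(\theta_t)+\frac1{(m_t+1)\widehat\pi(\theta_t)}\le e^{-(d-h)t+o(t)} .$$

Keep only the constant and the $t$-th term in (4). Markov's inequality and $\log J_t=o(t)$ show that $(\kappa-N^{-1}\log\mathcal E)_+\to0$ in probability. This variable is bounded because $\mathcal E\ge1/2$, so it tends to zero in mean. The same is then true of its average over the $n$ trajectories, uniformly in $n$. This gives the lower bound in (i), and (ii) gives the upper bound. ∎

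### E Proof of Theorem 5.3

**The optimal rate.** Apply Theorem 3.1 with $V=P$. For every $P'\in\mathcal C(Q)$, (3) gives $\mathbb E_{P'}\ell\le\mathbb E_{P^0}\ell\le1$. The variational inequality for relative entropy then gives

$$\mathrm{KL}(P\|P')\ge\mathbb E_P\log\ell=\mathrm{KL}(P\|P^0).$$

So $I$ is attained at $P^0$, and it vanishes exactly when $P\in\mathcal C(Q)$. Soundness at $(P^0,Q)$ and a change of measure give

$$\mathbb P(p\le\alpha)\le\mathbb P\Big(\prod_i\ell(Z^{(i)})>K\Big)+K\alpha.$$

The converse follows from the law of large numbers with $K=e^{n(I+\varepsilon/2)}$.

**Soundness.** We use the confidence-set correction of Berger and Boos (1994). Let $\delta=TBe^{-2m_0\eta^2}$. By Hoeffding's inequality, with probability at least $1-\delta$ we have $Q_t(y)\le\widehat Q_t(y)+\eta$ for all $t$ and $y$. If the twin is correct, the discretised $P$ is then feasible, so $\widehat I\le\mathrm{KL}(\widehat P\|P)$. The method of types gives $\mathbb P(\mathrm{KL}(\widehat P\|P)\ge x)\le(n+1)^Be^{-nx}$. Hence $\mathbb P(p^{\rm KL}\le\alpha)\le\delta+(\alpha-\delta)$ for $\delta\le\alpha<1$. For $\alpha<\min\{\delta,1\}$ this probability is zero.

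**Power.** Let $I_j$ be the value of the program at level $j$, with the true $P$ and $Q$ and with $\eta=0$. Fix $j$. Coarsening a feasible vector from level $k\ge j$ to level $j$ does not increase the objective, and increases the slack to at most $B\eta\to0$. The level-$j$ empirical quantities converge in probability. By compactness of the simplex and lower semicontinuity of relative entropy, $\mathbb P(\widehat I>x)\to1$ for every $x<I_j$.

It remains to show that $\sup_jI_j\ge I$. Let $P^{[j]}$ attain $I_j$. On each level-$j$ cell $y$ of full trajectories, put $\varphi_j=P^{[j]}(y)/Q_T(y)\in[0,1]$. A subsequence converges weakly in $L^2(Q_T)$ to some $\varphi$. The probability measure $P'=\varphi Q_T$ gives every cell the limit of its $P^{[j]}$-probabilities along this subsequence. So $P'_t\le Q_t$ on all cells, and hence on all measurable sets by the monotone class theorem. Thus $P'\in\mathcal C(Q)$.

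At any fixed level, data processing and lower semicontinuity bound the relative entropy of $P$ from $P'$ by $\sup_jI_j$. Letting the level grow gives $I\le\mathrm{KL}(P\|P')\le\sup_jI_j$.

Finally, $B\log(n+1)=o(n)$ and $n^{-1}\log(1/\delta)\to\infty$. So $p^{\rm KL}$ attains the rate $I$. ∎

### F Proof of Theorem 6.1

**A tilted law.** The rows of $G_0$ and $G_1$ sum to $|\mathcal A|$. By Hölder's inequality, the rows of every $G_s$ sum to at most $|\mathcal A|$. So $\rho$ is attained at some $s\in(0,1)$. Let $w$ be a positive right eigenvector of $G_s$, and define a Markov law $\widetilde P$ by

$$\widetilde P(a,y\mid x)=\frac{q(y\mid x,a)^s\,r(y\mid x,a)^{1-s}\,w(y)}{\rho\,w(x)} .$$

With $\Gamma_t=\log(Q_t/R_t)$, along every path we have

$$\frac{Q_t}{\widetilde P_t}=\rho^te^{(1-s)\Gamma_t}\frac{w(x_0)}{w(x_t)},\qquad\frac{R_t}{\widetilde P_t}=\rho^te^{-s\Gamma_t}\frac{w(x_0)}{w(x_t)}.\tag{7}$$

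Differentiating the simple Perron eigenvalue shows that its logarithmic derivative at $s$ is the stationary mean of $\log(q/r)$ under $\widetilde P$. This vanishes at an interior minimum. So $\Gamma_t/t\to0$ almost surely under $\widetilde P$.

**Lower bound.** Let

$$\xi_T=\min_{0\le t\le T}\frac{\min\{Q_t,R_t\}}{\widetilde P_t}\le1.$$

The measure $\xi_T\widetilde P$ is admissible for both models. By Lemma 2.1 it is dominated by a law in each of $\mathcal C(Q)$ and $\mathcal C(R)$. Hence $\mathrm{err}_T\ge\mathbb E_{\widetilde P}\xi_T$.

If $\rho>1$, then (7) gives $\inf_T\xi_T>0$ almost surely, so $\inf_T\mathrm{err}_T>0$. If $\rho\le1$, it gives $\xi_T\ge\rho^Te^{-o(T)}$ almost surely, so $\liminf_T T^{-1}\log\mathrm{err}_T\ge\log\rho$.

**Upper bound.** For a stopping time $\tau\le T$, reject when $\Gamma_\tau<0$. Apply Lemma 2.1 to each stopped history. The two worst-case errors then sum to at most

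$$\mathbb E_{\widetilde P}\frac{\min\{Q_\tau,R_\tau\}}{\widetilde P_\tau}\le C'\,\mathbb E_{\widetilde P}\big[\rho^\tau e^{-\min\{s,1-s\}|\Gamma_\tau|}\big],\tag{8}$$

where $C'=\max w/\min w$. Taking $\tau=T$ gives $\mathrm{err}_T\le C'\rho^T$. Together with $\mathrm{err}_T\le1$ and the lower bound, this proves the exponent.

Now let $\rho=1$. If $\Gamma_t$ were bounded over all finite paths from $x_0$, then (7) would bound the mass $|\mathcal A|^t$ of $Q_t$, which is impossible. So for every $b$, some finite path from $x_0$ changes $\Gamma$ by at least $2b$ in absolute value. The positive chain $\widetilde P$ almost surely follows this path after some visit to $x_0$. Hence $|\Gamma_t|$ almost surely reaches $b$. Stop at that time or at $T$, whichever comes first. Then (8) gives $\limsup_T\mathrm{err}_T\le C'e^{-b\min\{s,1-s\}}$, and we let $b\to\infty$.

**The test based on counts.** There are at most $J$ values of $\theta$, so Lemma 2.1 gives level $\alpha$. If $P\in\mathcal C(R)$ and $\theta$ is not rejected, then

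$$P(\theta)\le\min\{1,R_T(\theta)\}\le R_T(\theta)^{1-s}\le\frac J\alpha\,Q_T(\theta)^sR_T(\theta)^{1-s}.$$

Both $Q_T$ and $R_T$ are constant on paths with the same counts. Summing over $\theta$ therefore bounds the type II error by

$$\frac J\alpha\sum_zQ_T(z)^sR_T(z)^{1-s}\le\frac{C'J\rho^T}\alpha,$$

where the last step uses (7). ∎
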